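# Crowdsourced Outcome Determination with Risk-Averse Arbiters

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction market can be settled by $m$ arbiters who each secretly hold up to $n$ of its shares. Freeman, Lahaie, and Pennock (2017) pay out each share at the fraction of positive votes, and show that risk-neutral arbiters vote truthfully for $O(n/m)$ each and $O(n)$ in total. We determine how far this guarantee extends when each arbiter has a private constant absolute risk aversion in $[0,a]$. We assume conditionally independent binary signals, binary ballots, and nonnegative payments, and we fix $an$ as $m$ grows. For small $an$ the guarantee survives. Above an explicit threshold, the least worst-case total payment of any truthful rule is $\Theta(n\sqrt m\log m)$. Above a further threshold, even the largest individual payment must be $\Omega(n\log m)$, and this is tight. We then show that settling on one random ballot, which leaves expected payouts unchanged, restores a total of $O(n)$ for all increasing utility functions.

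## 1 Introduction

A decentralized prediction market has no trusted party to announce the outcome. It relies on a panel of arbiters, who may have traded in the market themselves. Freeman, Lahaie, and Pennock (2017), henceforth FLP, resolve this conflict of interest by paying out each share at the fraction of arbiters who vote yes. One vote then moves a position of $n$ shares by only $n/m$, and a peer prediction reward of that order outweighs it. The total reward does not depend on $m$, so trading fees can finance a panel of any size.

This argument assumes risk neutrality. A risk-averse arbiter who owns shares has a second reason to lie. A no vote is rewarded when her peers vote no, which is when her shares lose value, so it serves as insurance. This motive does not fade as the panel grows, and larger rewards strengthen it. In this paper we find what it costs to overcome both motives at once. We work with conditionally independent binary signals and allow any randomized, nonnegative payment rule based on the ballots.

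First is the *total payment*. Suppose each arbiter has a private constant absolute risk aversion of at most $a$, and fix the exposure $L=an$. As $L$ crosses two thresholds, which can coincide, the optimal worst-case total moves from $\Theta(n)$ to $\Theta(n\sqrt m)$ to $\Theta(n\sqrt m\log m)$.

Second is the *largest individual payment*, which passes through four regimes:
$$\Theta(n/m),\qquad \Theta(n/\sqrt m),\qquad n\,e^{-\Theta(\sqrt{\log m})},\qquad \Theta(n\log m).$$
The first is achieved by FLP's payment rule with retuned constants, so that rule reaches the exact limit of $O(n/m)$ payments. In the last, the largest reward must grow with the panel even though each arbiter's influence vanishes. The thresholds are governed by how well low-degree rational functions approximate an exponential.

Third is the *settlement rule*. These costs come from fractional settlement itself. Paying out on one randomly drawn ballot is equivalent for risk-neutral agents, yet on large panels it allows a total of $O(n)$ for every increasing utility function. If risk aversion is bounded away from zero, it also removes the need for any bound on positions.

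**Related Work.** The closest work is FLP, which builds on the trading and voting game of Chakraborty and Das (2016). Jurca and Faltings (2006) minimize peer prediction payments against a bounded benefit from lying. Goel, Filos-Ratsikas, and Faltings (2020) and Goel et al. (2020) let that benefit depend on the aggregate report. These analyses are risk neutral. Liu et al. (2026) secure settlement by slashing after a trusted review, which our setting does not have.

It is well known that outside stakes distort the reports of a risk-averse agent (Kadane and Winkler 1988; Armantier and Treich 2013). Blanco et al. (2010) prevent hedging in experiments by paying only one of two tasks, chosen at random. Miller, Resnick, and Zeckhauser (2005) handle risk aversion by paying in lottery tickets, and Zhang et al. (2025) develop this into truthfulness for every increasing function of the score. In our problem the value of a prize depends on a hidden position, whose value depends on the same reports. Our lower bounds allow lotteries, so they show that lotteries alone do not solve it. We know of no earlier lower bound for this setting.

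Our random ballot is a random dictatorship (Gibbard 1977). Scoring two reports conditionally on a third also appears in Schoenebeck and Yu (2020). The proofs use Chebyshev's alternation argument and the classical two-constants argument of complex analysis.

## 2 Preliminaries

**Signals.** The event $X\in\{0,1\}$ has prior probabilities $\pi_0,\pi_1>0$. Given $X=\omega$, the signals $x_1,\dots,x_m\in\{0,1\}$ are independent with mean $\theta_\omega$, where $0<\theta_0<\theta_1<1$. These parameters are common knowledge. Write
$$\Delta=\theta_1-\theta_0,\qquad \alpha=\frac{\pi_1(1-\theta_1)}{\pi_0(1-\theta_0)},\qquad \beta=\frac{\pi_1\theta_1}{\pi_0\theta_0},\qquad \lambda=\tfrac12\log\frac\beta\alpha .$$
Thus $\alpha<\beta$ are the posterior odds of $X=1$ after signals 0 and 1.

**Arbiters.** An arbiter holds $\nu\in[-n,n]$ shares and has utility
$$u_r(w)=\frac{1-e^{-rw}}r,\qquad u_0(w)=w,$$
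for some $r\in[0,a]$. Her *type* $(r,\nu)$ is private and carries no information about the signals. As in FLP's Lemma 1, the position is fixed when she votes. We will use the identity
$$u_r(w+t)=u_r(w)+e^{-rw}u_r(t).\tag{1}$$

**Peer prediction.** The 1/prior rule with reference point $c$ and scale $S/m$ matches each arbiter with a random peer. It pays her $(1-c)S/m$ if both report 1, $cS/m$ if both report 0, and nothing otherwise. Let $\mu_b=\Pr(x_j=1\mid x_i=b)$ for $j\ne i$, and let $\delta=\mu_1-\mu_0$. FLP take $c=(\mu_0+\mu_1)/2$ and show that risk-neutral arbiters are truthful exactly when $S\ge 2n/\delta$.

## 3 Mechanism

### Market stage

Under *fractional settlement*, each share pays the fraction of arbiters who report 1. Under *random-ballot settlement*, it pays the report of one arbiter, drawn uniformly after all reports are in. We assume fractional settlement until the last part of the analysis.

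### Arbitration stage

Each arbiter reports a bit. A *payment rule* maps the reports to a random vector of nonnegative payments. Its *cap* $k$ is the largest possible individual payment. Its *pot* $R\le mk$ is the largest possible total, which is what the fees must cover. The rule is *truthful* if reporting her signal is a best response for every arbiter, type, and signal when the others report truthfully.

**Example 1.** Take a uniform prior, $\theta_0=0.1$, $\theta_1=0.9$, $n=1$, $a=6$, and FLP's rule with $m$ large. Risk-neutral arbiters require $S\ge3.125$. Now consider an arbiter with $r=6$ who holds one share and sees signal 1. To first order, reporting 1 instead of 0 gains her $(1+0.4S)/m$ dollars if $X=1$ and loses her $(0.4S-1)/m$ if $X=0$. Her odds are nine to one in favor of $X=1$, but she values a dollar $e^{4.8}\approx122$ times more when $X=0$. She therefore lies once $S$ exceeds about $2.9$, and no choice of $S$ serves both types.

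### Analysis

We measure money in units of $n$, so types range over $[0,L]\times[-1,1]$ with $L=an>0$. We write $s=r\nu$. Asymptotics are as $m\to\infty$ and are uniform over types. Constants, including $C$, may depend on $L$ and the signal model.

#### Incentives

Randomly permuting the arbiters before applying a rule preserves truthfulness and does not increase the cap or the pot. We may therefore assume that the distribution of an arbiter's payment $t_b(y)$ depends only on her report $b$ and the fraction $y$ of positive reports. Define
$$\phi_\omega(y,r)=\frac y{\theta_\omega}\,\mathbb E\,u_r(t_1(y))-\frac{1-y}{1-\theta_\omega}\,\mathbb E\,u_r(t_0(y)).$$
We have $y\,\mathbb Et_1(y)+(1-y)\,\mathbb Et_0(y)\le R/m$. Also $|u_r(t)|\le t$ for $t\ge0$, even for complex $r$ with $\operatorname{Re}r\ge0$. Hence
$$|\phi_\omega(y,r)|\le CR/m\qquad(\operatorname{Re}r\ge0).\tag{2}$$

Under $\mathbb E_\omega$, let $mY$ be binomial with parameters $(m,\theta_\omega)$, and let $Z=Y-\theta_\omega$. Then $\mathbb E_\omega|Z|^j=O(m^{-j/2})$ for each fixed $j$. The *margin* of a pair $h=(h_0,h_1)$ is
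$$\sigma_s(h)=\min\{-e^{\Delta s}h_0-\alpha h_1,\ \ \beta h_1+e^{\Delta s}h_0\}.$$
It is superadditive, positively homogeneous, and Lipschitz in $h$, uniformly for $|s|\le L$.

**Lemma 1.** *A rule is truthful if and only if $\sigma_s(H_0,H_1)\ge0$ for every type, where*
$$H_\omega=I_\omega+m\,\mathbb E_\omega\big[e^{-sZ}\phi_\omega(Y,r)\big],\qquad I_\omega=\frac{m\,\mathbb E_\omega[Z\,u_r(\nu Z)]}{\theta_\omega(1-\theta_\omega)}=\nu+O(m^{-1/2}).$$

*Proof.* Condition on $X=\omega$. If the arbiter reports 1, the fraction equals $y$ with probability $\Pr_\omega(Y=y)\,y/\theta_\omega$. If she reports 0, the probability is $\Pr_\omega(Y=y)(1-y)/(1-\theta_\omega)$. By (1), her gain from reporting 1 instead of 0 is
$$\Gamma_\omega=\mathbb E_\omega\left[\frac{Z\,u_r(\nu Y)}{\theta_\omega(1-\theta_\omega)}+e^{-sY}\phi_\omega(Y,r)\right].$$
Applying (1) to $\nu Y=\nu\theta_\omega+\nu Z$ and using $\mathbb E_\omega Z=0$ gives $m\Gamma_\omega=e^{-s\theta_\omega}H_\omega$. Truthfulness means $\alpha\Gamma_1+\Gamma_0\le0\le\beta\Gamma_1+\Gamma_0$, which is the stated condition. The estimate of $I_\omega$ follows from $u_r(\nu Z)=\nu Z+O(Z^2)$. ∎

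#### Thresholds

Suppose that $H_0=-P(s)$ and $H_1=Q(s)$ for polynomials $P,Q$. The condition in Lemma 1 would then read
$$\alpha Q(s)\le e^{\Delta s}P(s)\le\beta Q(s)\qquad(|s|\le L).\tag{3}$$
We call a nonzero pair of real polynomials satisfying (3) a *fit* on $[-L,L]$. It is *strict* if both inequalities are strict throughout. We define four thresholds.

- For $d=1,2$, let $L_d$ be the supremum of the $L$ that admit a fit of degree at most $d$.
- Let $L_{\rm pot}$ be the supremum of the $L$ that admit a fit of the form $(p-s,\ q+s)$.
- Let $L_{\rm cap}$ be the supremum of the $L$ for which some $p,q$ satisfy
$$\alpha(q+\nu)\le e^{\Delta r\nu}(p-\nu)\le\beta(q+\nu)\quad\text{for all }(r,\nu)\in[0,L]\times[-1,1].\tag{4}$$

**Lemma 2.** *Define $\kappa$ and $0<v_1<v_2$ by*
$$\sinh v_1-v_1=\lambda,\qquad \kappa=1+\cosh v_1,\qquad v_2-\kappa\tanh(v_2/2)=\lambda .$$
*Then $L_1=(v_2-\lambda)/\Delta$. Moreover,*
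$$\lambda/\Delta\le L_{\rm cap}\le L_{\rm pot}\le L_1<L_2<\infty,\qquad L_{\rm cap}<L_1,$$
*and $L_{\rm pot}=L_1$ if and only if $\alpha\beta=1$.*

*Proof.* Let $P^\circ=\sqrt{\alpha\beta}\,(\kappa-\Delta s)$, $Q^\circ=\kappa+\Delta s$, and $\ell=(v_2-\lambda)/\Delta$. Substituting $\Delta s=\kappa\tanh(v/2)$ gives
$$\log\frac{e^{\Delta s}P^\circ}{\sqrt{\alpha\beta}\,Q^\circ}=\kappa\tanh(v/2)-v .$$
This odd function of $v$ increases on $[0,v_1]$ to $\lambda$, then decreases and passes $-\lambda$ at $v_2$. So $(P^\circ,Q^\circ)$ is a fit on $[-\ell,\ell]$ and on no larger interval. The ratio $e^{\Delta s}P^\circ/Q^\circ$ equals $\beta,\alpha,\beta,\alpha$ at four points $-\ell=s_1<s_2<s_3<s_4=\ell$, and lies strictly between $\alpha$ and $\beta$ elsewhere in the interval.

Let $(P,Q)$ be any fit of degree at most 1 on $[-\ell,\ell]$. The quadratic $PQ^\circ-P^\circ Q$ has weakly alternating signs at these four points. Its third divided difference is zero, so it vanishes at all four, and hence identically. Thus $(P,Q)$ is a positive multiple of $(P^\circ,Q^\circ)$, which proves $L_1=\ell$.

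If $\Delta L<\lambda$, then (4) holds with $p=\sqrt{\alpha\beta}\,q$ and $q$ large. Setting $r=L$ in (4) gives the fit $(Lp-s,\ Lq+s)$. This proves $\lambda/\Delta\le L_{\rm cap}\le L_{\rm pot}\le L_1$.

If $\alpha\beta=1$, then $(P^\circ,Q^\circ)/\Delta$ shows that $L_{\rm pot}=L_1$. Conversely, suppose $L_{\rm pot}=L_1$. Normalize the fits $(p-s,q+s)$ as $L\uparrow L_1$ and pass to a convergent subsequence. The limit is a fit on $[-L_1,L_1]$ whose two slopes sum to zero. By uniqueness, $\alpha\beta=1$.

If $L_{\rm cap}=L_1$, the same limit gives a nonzero triple $(p,q,z)$ with
$$\alpha(q+z\nu)\le e^{\Delta r\nu}(p-z\nu)\le\beta(q+z\nu)\quad\text{on }[0,L_1]\times[-1,1].$$
Uniqueness at $r=L_1$ forces $e^{\Delta L_1}(p-z)=\alpha(q+z)>0$. The left inequality then fails at $(r,\nu)=(0,1)$. So $L_{\rm cap}<L_1$.

Every cubic can be written as $UQ^\circ-VP^\circ$ with $U,V$ of degree at most 2. Choose one that is negative at $s_1,s_3$ and positive at $s_2,s_4$. For small $\varepsilon>0$, the pair $(P^\circ+\varepsilon U,\ Q^\circ+\varepsilon V)$ is a strict fit on $[-L_1,L_1]$, so $L_2>L_1$. Finally, if $L_2$ were infinite, a normalized limit would be a fit on all of $\mathbb R$. Letting $s\to\infty$ in (3) would force $P=Q=0$. ∎

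The next lemma says that there is slack below each threshold and a definite violation above it.

**Lemma 3.**

*(a) If $L$ is below one of the four thresholds, the inequalities defining that threshold can be satisfied strictly. For every $L$ there is a strict fit of some degree.*

*(b) Let $\ell>L_d$. If a pair $h$ of polynomials of degree at most $d$ has $\sigma_s(h(s))\ge-\varepsilon$ on $[-\ell,\ell]$, where $\varepsilon\ge0$, then its coefficients are $O(\varepsilon)$.*

*(c) If $L>L_{\rm pot}$, then $\min_{|s|\le L}\sigma_s(s-p,\ s+q)$ is at most a negative constant, uniformly in $p,q$. If $L>L_{\rm cap}$, the same holds for $\min_{r,\nu}\sigma_{r\nu}(\nu-p,\ \nu+q)$.*

*Proof.* (a) Given a fit on $[-L-\varepsilon,L+\varepsilon]$, replace it by
$$\int_{-\varepsilon}^{\varepsilon}e^{\Delta x/2}P(s+x)\,dx,\qquad \int_{-\varepsilon}^{\varepsilon}e^{-\Delta x/2}Q(s+x)\,dx .$$
This preserves the degree and, up to scaling, the form $(p-s,q+s)$. Each slack $\psi$ in (3) becomes $\int e^{-\Delta x/2}\psi(s+x)\,dx$. This is positive on $[-L,L]$, because $\psi$ is nonnegative, analytic, and not identically zero.

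Next suppose (4) holds for $L'>L$, which forces $p,q\ge1$. Take $1<\rho<L'/L$. The ratio $e^{\Delta r\nu}(\rho p-\nu)/(\rho q+\nu)$ lies in $[\alpha,\beta]$ on $[0,L'/\rho]\times(-\rho,\rho)$. It is strictly decreasing in $\nu$ at $r=0$, strictly monotone in $r$ when $\nu\ne0$, and constant in $r$ when $\nu=0$. It therefore lies in $(\alpha,\beta)$ on $[0,L]\times[-1,1]$.

For the last claim, take $P=\sqrt{\alpha\beta}$ and let $Q$ approximate $e^{\Delta s}$ uniformly.

(b) The minimum margin is continuous and negative on the unit sphere of coefficients. The claim follows by compactness and homogeneity.

(c) Each minimum is a continuous negative function of $(p,q)$. Since $L>\lambda/\Delta$, there is no constant fit. By the argument for (b), each minimum therefore tends to $-\infty$ as $(p,q)\to\infty$. ∎

#### Lower bounds

Let $c_{\omega,j}(r)=\frac m{j!}\,\mathbb E_\omega[(-Z)^j\phi_\omega(Y,r)]$. Expanding $e^{-sZ}$ in Lemma 1 and using (2) gives, for $d\in\{0,1,2\}$,
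$$H_\omega=\nu+\sum_{j=0}^dc_{\omega,j}(r)\,s^j+O(\varepsilon_d),\qquad \varepsilon_d=m^{-1/2}+R\,m^{-(d+1)/2}.\tag{5}$$
So a small pot can only produce low-degree polynomials in $s$.

**Lemma 4.** *Every truthful rule has $R=\Omega(1)$ and $k=\Omega(1/m)$. If $L>L_{\rm pot}$, then $R=\Omega(\sqrt m)$. If $L>L_{\rm cap}$, then $k=\Omega(m^{-1/2})$.*

*Proof.* A nonnegative margin implies $H_1\ge0$. At $(r,\nu)=(0,-1)$ this says $c_{1,0}(0)\ge1$, so (2) gives $mk\ge R=\Omega(1)$.

At $r=L$, equation (5) gives $LH=(s-p,\ s+q)+O(\varepsilon_0)$ for some $p,q$. If $L>L_{\rm pot}$, Lemma 3(c) yields $\varepsilon_0=\Omega(1)$, so $R=\Omega(\sqrt m)$.

Since $|u_r(t)-t|\le Lk^2/2$ for $0\le t\le k$, we have $c_{\omega,0}(r)=c_{\omega,0}(0)+O(mk^2)$. Hence, for some $p,q$ independent of the type,
$$H=(\nu-p,\ \nu+q)+O(m^{-1/2}+k\sqrt m+mk^2).$$
If $L>L_{\rm cap}$, Lemma 3(c) yields $k=\Omega(m^{-1/2})$. ∎

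Beyond $L_1$, a cheap rule has only one option. It must use the hedging motive to cancel the arbiter's influence almost exactly, for a whole interval of risk coefficients. No such cancellation is possible at $r=0$. An analytic function must therefore fall from 1 to nearly 0 and stay there, which requires large payments.

**Lemma 5.** *If $L>L_1$, every truthful rule has $R=\Omega(\sqrt m\log m)$ and $k\ge e^{-O(\sqrt{\log m})}$. If $L>L_2$, it has $k=\Omega(\log m)$.*

*Proof.* Let $d\in\{1,2\}$ and fix $\ell$ with $L_d<\ell<L$. For $r\in[\ell,L]$, substitute $\nu=s/r$ in (5). The coefficient of $s$ in the second component is $\Psi(r)/r$, where $\Psi(r)=1+r\,c_{1,1}(r)$. Lemma 3(b) gives
$$\Psi(0)=1,\qquad |\Psi(r)|\le C\varepsilon_d\quad\text{on }[\ell,L].\tag{6}$$

*The pot.* Take $d=1$. We may assume $R\le m^{3/4}$, so that $\varepsilon:=C\varepsilon_1=O(m^{-1/4})$. The function $c_{1,1}$ is holomorphic in the right half-plane. By (2), it is bounded there by $T=\max\{CR/\sqrt m,\ 1/\ell\}$. Hence
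$$\Phi(z)=\frac{\Psi(z)}{2(1+Tz)}$$
satisfies $|\Phi|\le1$ in the half-plane and $|\Phi|\le\varepsilon$ on $[\ell,L]$. At $z_0=1/(2T)<\ell$ it satisfies $|\Phi(z_0)|\ge1/6$.

Consider the potential
$$U(z)=\int_\ell^L\log\left|\frac{z+x}{z-x}\right|dx .$$
It is continuous and bounded on the closed right half-plane, harmonic off $[\ell,L]$, and zero on the imaginary axis and at infinity. The function $\log|\Phi|+(U/\max U)\log(1/\varepsilon)$ is subharmonic on the half-plane minus $[\ell,L]$, and its upper limit at each boundary point is at most 0. By the maximum principle it is at most 0 at $z_0$.

Since $U(z_0)\ge2z_0(L-\ell)/L$, we obtain $\log(1/\varepsilon)=O(T)$. Thus $T=\Omega(\log m)$ and $R=\Omega(\sqrt m\log m)$.

*The cap.* The function $r\phi_1(y,r)$ is a combination, with bounded coefficients, of two terms $1-\mathbb Ee^{-rt}$ with $0\le t\le k$. So for all $N\ge1$ and $r\ge0$,
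$$|\Psi^{(N)}(r)|\le Cm\,\mathbb E_1|Z|\,k^N\le C\sqrt m\,k^N .$$
Interpolate $\Psi$ at the nodes $\ell+i(L-\ell)/N$ for $0\le i<N$. The absolute values of the Lagrange basis polynomials at 0 sum to at most
$$\Big(\frac{NL}{L-\ell}\Big)^{N-1}\sum_{i=0}^{N-1}\frac1{i!\,(N-1-i)!}\le C_1^N,\qquad C_1=\frac{2eL}{L-\ell}.$$
The interpolation error at 0 is at most $C\sqrt m\,(kL)^N/N!$. With (6), this gives
$$1\le C\,C_1^N\varepsilon_d+C\sqrt m\,(eLk/N)^N.\tag{7}$$

For $d=1$ we have $\varepsilon_1\le m^{-1/2}+k$. Take $N=\lceil\sqrt{\log m}\rceil$. One of the two terms in (7) is at least $1/2$, and either case gives $k\ge e^{-O(N)}$.

For $d=2$ we may assume $k\le\log m$, so that $\varepsilon_2=O(m^{-1/2}\log m)$. Take $N=\lfloor\log m/(4\log C_1)\rfloor$. The first term of (7) tends to 0, so
$$k\ge\frac N{eL}\,(2C\sqrt m)^{-1/N}=\Omega(\log m).\qquad∎$$

#### Matching payment rules

We build rules out of *tickets*. A ticket $(K,g)$ has a prize $K$ and a pair of functions $g=(g_0,g_1)$, with $g_\omega$ supported on the window $|y-\theta_\omega|\le m^{-1/2}$. When the fraction $y$ lies in window $\omega$, an arbiter wins $K$ with probability
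$$\frac{\theta_\omega\,g_\omega^+(y)}{my}\ \text{ if she reported 1},\qquad \frac{(1-\theta_\omega)\,g_\omega^-(y)}{m(1-y)}\ \text{ if she reported 0}.$$
Here $g^+$ and $g^-$ are the positive and negative parts. The *weight* of the ticket is the supremum norm $\|g\|$.

Consider finitely many tickets with total weight $W\le m/2$ and largest prize $K_{\max}$. For large $m$, each arbiter's winning probabilities sum to at most 1, so we can let her win at most one ticket. At every profile, the expected number of winners is at most $W$.

We select the winners by systematic sampling (Madow 1949). Lay their total winning probabilities end to end as intervals, and select those that contain a point of a uniformly shifted integer grid. Then draw each winner's prize from her conditional distribution. There are at most $\lceil W\rceil$ winners, so
$$k\le K_{\max},\qquad R\le\lceil W\rceil K_{\max}.$$

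Under $\mathbb E_\omega$, the other window has probability $e^{-\Omega(m)}$. So when $K_{\max}=O(\log m)$, Lemma 1 gives
$$H_\omega=I_\omega+\sum_{(K,g)}u_r(K)\,\hat g_\omega(s)+e^{-\Omega(m)},\qquad \hat g_\omega(s)=\mathbb E_\omega[e^{-sZ}g_\omega(Y)],\tag{8}$$
where the last term bounds the absolute error.

**Lemma 6.** *Fix $D>0$. For each fixed pair $G$ of polynomials of degree at most $d$, there is $g^G$ with $\|g^G\|=O(m^{d/2})$ and $\hat g^G=G+O(m^{-D})$ on $[-L,L]$. There is also $g^I$ with $\|g^I\|=O(\sqrt m)$ and $\hat g^I_\omega(r\nu)=-rI_\omega+O(m^{-D})$.*

*Proof.* Let $\xi=\sqrt m\,Z$ and fix an integer $J\ge 2D+d$. By the central limit theorem, the matrix with entries $\mathbb E_\omega[\xi^{i+j};|\xi|\le1]$, for $0\le i,j\le J$, converges to a positive definite matrix. So for large $m$, any prescribed moments $b_j=\mathbb E_\omega[\xi^jg_\omega]$, $j\le J$, are attained by a polynomial in $\xi$ restricted to $|\xi|\le1$, with $\|g_\omega\|=O(\max_j|b_j|)$. Then
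$$\hat g_\omega(s)=\sum_{j\le J}\frac{b_j}{j!}\Big(\frac{-s}{\sqrt m}\Big)^j+O\big(\|g_\omega\|\,m^{-(J+1)/2}\big).$$
For $g^G$, take $b_j=(-\sqrt m)^jG_\omega^{(j)}(0)$. For $g^I$, note that
$$-rI_\omega=\frac{m\,\mathbb E_\omega[Ze^{-sZ}]}{\theta_\omega(1-\theta_\omega)} .$$
Taking $b_j=\sqrt m\,\mathbb E_\omega[\xi^{j+1}]/(\theta_\omega(1-\theta_\omega))$ matches its Taylor series in $s$ through order $J$, with remainder $O(m^{-J/2})$. ∎

**Lemma 7.** *For large $m$, there are truthful rules with:*

*(a) $k=O(1/m)$ if $L<L_{\rm cap}$, achieved by a 1/prior rule;*

*(b) $R=O(1)$ if $L<L_{\rm pot}$;*

*(c) $k=O(m^{-1/2})$ and $R=O(\sqrt m)$ if $L<L_1$;*

*(d) $k\le e^{-\Omega(\sqrt{\log m})}$ if $L<L_2$;*

*(e) $k=O(\log m)$ and $R=O(\sqrt m\log m)$ for every $L$.*

*Proof.* All strict inequalities below come from Lemma 3(a). By compactness, each gives a margin bounded away from zero.

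(a) Let $p,q$ satisfy (4) strictly. Use the 1/prior rule with $S=(p+q)/\Delta$ and $c=\theta_0+p/S$. Then
$$m\phi_\omega(y,r)=S\Big[\frac{(1-c)y^2}{\theta_\omega}-\frac{c(1-y)^2}{1-\theta_\omega}\Big]+O(1/m).$$
So $H_\omega=\nu+S(\theta_\omega-c)+o(1)$, that is, $H=(\nu-p,\ \nu+q)+o(1)$.

(b) Let $(p-s,q+s)$ be a strict fit. By continuity, there is $r_0\in(0,L)$ with $\sigma_{r\nu}(r_0\nu-p,\ r_0\nu+q)>0$ whenever $r\le r_0$. Put $\chi(r)=1/\max\{r,r_0\}$. Then $(\nu-p\chi(r),\ \nu+q\chi(r))$ has positive margin for every type.

By (1), $u_r(j+1)-u_r(j)=e^{-rj}u_r(1)$. So by the Weierstrass theorem, finite sums $\sum_{j\ge1}\zeta_ju_r(j)$ approximate $\chi$ uniformly on $[0,L]$. Fix a close enough approximation and issue the tickets $(j,\zeta_jg^G)$ with $G=(-p,q)$. The prizes and the total weight are $O(1)$, and (8) gives truthfulness.

(c) Let $G=(-P,Q)$ for a strict fit of degree at most 1. Scale it so that $(\nu,\nu)+G(s)$ has margin at least 1 for every type. Issue the single ticket $(K,g^G/K)$ with $K=C/\sqrt m$, taking $C$ large enough that the weight is at most $m/2$. Since $u_r(K)/K\to1$, we get $H=(\nu,\nu)+G(s)+o(1)$.

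(d, e) Let $G=(-P,Q)$ for a strict fit of degree at most $d$, where $d\ge1$, and use Lemma 6 with $D=d+3$. Let $A$ be a multiple of $(-\sqrt{\alpha\beta},1)$ large enough that $\sigma_0((\nu,\nu)+A)\ge2$ for all $|\nu|\le1$. By continuity there is $r_0\in(0,L)$ such that, for large $m$,
$$\sigma_s\Big(I+\frac{u_r(\tau)}\tau A\Big)\ge1\qquad(r\le r_0,\ 0<\tau\le1).\tag{9}$$

We will choose $\tau,\eta\in(0,1]$ and a function
$$F(r)=\sum_{j=0}^N\zeta_je^{-j\tau r},\qquad F(0)=1,\qquad F\ge0\text{ on }[0,L],$$
with $N=O(\log m)$ and $\|\zeta\|:=\sum_j|\zeta_j|\le m$. Issue the ticket $(\tau,\eta g^G)$ and, for each $j$, the tickets
$$(j\tau,\ \zeta_jg^I),\qquad((j+1)\tau,\ \zeta_jg^A/\tau),\qquad(j\tau,\ -\zeta_jg^A/\tau).$$
The prizes are at most $(N+1)\tau$, and the total weight is
$$W=O\big(\|\zeta\|(\sqrt m+1/\tau)+\eta\,m^{d/2}\big).$$

We have $r\sum_j\zeta_ju_r(j\tau)=1-F(r)$. By (1), also $\sum_j\zeta_j\big(u_r((j+1)\tau)-u_r(j\tau)\big)=F(r)u_r(\tau)$. So, provided $W\le m/2$, equation (8) becomes
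$$H=F(r)\Big(I+\frac{u_r(\tau)}\tau A\Big)+\eta\,u_r(\tau)\,G(s)+O(m^{-d-1}).$$
The second term has margin $\Omega(\eta\tau)$. The first has nonnegative margin for $r\le r_0$, by (9), and is $O(F(r))$ otherwise. The rule is therefore truthful if
$$W\le m/2,\qquad \max_{[r_0,L]}F+m^{-d-1}=o(\eta\tau).\tag{10}$$

For (e), take $\tau=1$, $\eta=m^{-d/2}$, $N=\lceil(d/r_0)\log m\rceil$, and $F(r)=e^{-Nr}$. Then $W=O(\sqrt m)$, and $F\le m^{-d}$ on $[r_0,L]$. So (10) holds, and the prizes are $O(\log m)$.

For (d), take $d=2$, $N=\lceil\sqrt{\log m}\rceil$, $\eta=\tau=e^{-r_0N/(4L)}$, and
$$F(r)=\left(\frac{e^{-\tau r}-e^{-\tau L}}{1-e^{-\tau L}}\right)^N .$$
The base is convex in $r$, so $0\le F(r)\le(1-r/L)^N$. This is at most $\tau^4$ on $[r_0,L]$. Also $\|\zeta\|\le(C/\tau)^N\le m^{1/4+o(1)}$, so $W=o(m)$. Thus (10) holds, and the prizes are at most $(N+1)\tau=e^{-\Omega(\sqrt{\log m})}$. ∎

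Combining Lemmas 4, 5, and 7, and returning to the original units, gives our main result.

**Theorem 1.** *Fix the signal model and $L=an>0$. Let $k^*$ and $R^*$ be the infima of the cap and the pot over nonnegative payment rules that are truthful under fractional settlement for all types in $[0,a]\times[-n,n]$. As $m\to\infty$,*
$$\frac{k^*}n=\begin{cases}\Theta(1/m)&L<L_{\rm cap},\\ \Theta(m^{-1/2})&L_{\rm cap}<L<L_1,\\ e^{-\Theta(\sqrt{\log m})}&L_1<L<L_2,\\ \Theta(\log m)&L>L_2,\end{cases}\qquad\quad \frac{R^*}n=\begin{cases}\Theta(1)&L<L_{\rm pot},\\ \Theta(\sqrt m)&L_{\rm pot}<L<L_1,\\ \Theta(\sqrt m\log m)&L>L_1.\end{cases}$$

By Lemma 2, all four regimes of $k^*$ occur in every signal model. The middle regime of $R^*$ occurs exactly when $\alpha\beta\ne1$.

The lower bounds also apply to any class of utilities containing ours, such as all increasing concave functions. By (1), adding a constant to every payment leaves incentives unchanged. So if fines are allowed, the lower bounds on $k^*$ apply to the gap between the largest and smallest transfers.

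#### Settling on one ballot

An arbiter cannot hedge with a bet whose terms are fair conditionally on the payout of her shares. A fractional payout leaves little to bet on, since it reveals the whole tally. A single ballot leaves much more.

For distinct arbiters $i,j,j'$ and $b,z\in\{0,1\}$, let
$$\mu_b^z=\Pr(x_j=1\mid x_i=b,\ x_{j'}=z),\qquad c^z=\frac{\mu_0^z+\mu_1^z}2,$$
$$\gamma=\min_{b,z}\ \Pr(x_{j'}=z\mid x_i=b)\,\frac{\mu_1^z-\mu_0^z}2 .$$
Both values of $X$ remain possible given $x_{j'}=z$, so $\mu_1^z>\mu_0^z$ and $\gamma>0$. The constant $\gamma$ does not depend on $m$.

> 1. **Market stage.** After all reports are in, a *decider* is drawn uniformly from the arbiters. Each share pays her report $z$.
> 2. **Arbitration stage.**
>    - The decider receives no reward. Every other arbiter is matched with a random peer other than the decider.
>    - Her score is $1-c^z$ if she and her peer both report 1, $c^z$ if both report 0, and 0 otherwise.
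>    - She wins a prize $K$ with probability $\rho$ times her score. Winners are selected by systematic sampling.

*Figure 1: Random-ballot settlement, with parameters $K>0$ and $\rho\in(0,1]$.*

**Theorem 2.** *Let $m\ge1+2/\gamma$. For each of the following classes of arbiters, some choice of $K$ and $\rho$ makes the mechanism in Figure 1 truthful. Utility functions may be private and may differ across arbiters.*

*(a) Increasing concave utilities and $|\nu|\le n$, with $k\le n/(\gamma(m-1))$ and $R\le n/\gamma$.*

*(b) Arbitrary increasing utilities and $|\nu|\le n$, with $R\le n\lceil1/\gamma\rceil$.*

*(c) Twice differentiable utilities with $u'>0$ and $-u''/u'\ge a_0>0$, and arbitrary positions, with $R\le2/(a_0\gamma)$.*

*Proof.* Consider an arbiter with utility $u$, position $\nu$, and signal $b$. Let $w=\min\{0,\nu\}$. With probability $1/m$ she is the decider, and lying then gains her at most $u(w+|\nu|)-u(w)$.

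Otherwise her report does not affect $z$. Given $z$, her expected score from reporting 1 exceeds that from reporting 0 by $\mu_b^z-c^z$. So for each $z$, truth-telling raises her chance of the prize by $\rho(\mu_1^z-\mu_0^z)/2$. Keeping only a value of $z$ with $\nu z=w$, we see that she is truthful if
$$(m-1)\rho\gamma\,\big(u(w+K)-u(w)\big)\ge u(w+|\nu|)-u(w).\tag{11}$$

For (a), take $\rho=1$ and $K=n/(\gamma(m-1))\le n$. Concavity gives (11).

For (b), take $K=n$ and $\rho=1/(\gamma(m-1))$. Monotonicity gives (11), and there are at most $\lceil1/\gamma\rceil$ winners.

For (c), take $\rho=1$ and $K=2/(a_0\gamma(m-1))$, so that $a_0K\le1$. Integrating $u'(x+K)\le e^{-a_0K}u'(x)$ over $x\ge w$ gives
$$u(w+K)-u(w)\ge(1-e^{-a_0K})\big(u(\infty)-u(w)\big)\ge\frac{a_0K}2\big(u(\infty)-u(w)\big),$$
where $u(\infty)$ is finite. This implies (11). ∎

## 4 Parameter Calibration

We now locate the main threshold for concrete markets. With a trading fee $f$ and repeated entry, FLP bound the position of an arbiter with budget $B$ by $n=B(1+f)/f$. A fee of 5% gives $n=21B$, so the exposure is $L=21aB$.

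The table evaluates Lemma 2 numerically for a uniform prior and $\theta_0=1-\theta_1$. In this case $L_{\rm pot}=L_1$, so the optimal pot jumps directly from $\Theta(n)$ to $\Theta(n\sqrt m\log m)$.

| Signal accuracy $\theta_1$ | $\delta$ | $L_1$ | Critical $aB$ at $f=5\%$ |
|---|---|---|---|
| 0.60 | 0.04 | 13.7 | 0.65 |
| 0.75 | 0.25 | 8.0 | 0.38 |
| 0.90 | 0.64 | 6.9 | 0.33 |
| 0.99 | 0.96 | 8.5 | 0.41 |

An agent with $aB=0.33$ would pay about $0.16B$ to avoid a fair coin flip for her whole budget. The threshold is thus within reach of moderate risk aversion, if truthfulness is required over FLP's full range of positions. Lowering the fee raises $n$ and brings the threshold closer.

FLP's fee revenue is $fM$, where $M$ is the traders' total worst-case loss. Above the threshold, with $a$, $B$, and $f$ fixed, a self-financing market with fractional settlement needs $M=\Omega(\sqrt m\log m)$.

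With a random ballot and concave utilities, $fM\ge n/\gamma$ suffices for every $m\ge1+2/\gamma$. The constant is worse than in the risk-neutral case. At accuracy 0.9, $1/\gamma\approx28$, while FLP's $2/\delta\approx3.1$. We have not optimized this constant or those in Theorem 1, so the comparison between the two settlement rules is asymptotic.

## 5 Conclusion

Under fractional settlement and private constant absolute risk aversion, FLP's payments of $O(n/m)$ per arbiter can be achieved below the exposure $L_{\rm cap}$ and not above it. Their total of $O(n)$ has the same property at $L_{\rm pot}$. Past these points we determined the optimal growth rates, up to constant factors in all but one regime, where the constant is in the exponent. A random ballot avoids this growth. Its price is that it needs public randomness, and that the payout is only as reliable as one arbiter.

Several questions remain. Theorem 1 does not cover the thresholds themselves, and its upper bounds use the exact form of the utility function. Its lower bounds assume binary ballots and positions that are fixed at the time of voting, so richer messages or a final round of rebalancing might reduce the cost. As in FLP, we establish that truthful reporting is an equilibrium and do not rule out others.

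## References

- Armantier, O., and Treich, N. 2013. Eliciting beliefs: Proper scoring rules, incentives, stakes and hedging. *European Economic Review* 62:17–40.
- Blanco, M.; Engelmann, D.; Koch, A. K.; and Normann, H.-T. 2010. Belief elicitation in experiments: Is there a hedging problem? *Experimental Economics* 13.
- Chakraborty, M., and Das, S. 2016. Trading on a rigged game: Outcome manipulation in prediction markets. *IJCAI*.
- Freeman, R.; Lahaie, S.; and Pennock, D. M. 2017. Crowdsourced outcome determination in prediction markets. *AAAI*. arXiv:1612.04885.
- Gibbard, A. 1977. Manipulation of schemes that mix voting with chance. *Econometrica* 45.
- Goel, N.; Filos-Ratsikas, A.; and Faltings, B. 2020. Peer-prediction in the presence of outcome dependent lying incentives. *IJCAI*.
- Goel, N.; van Schreven, C.; Filos-Ratsikas, A.; and Faltings, B. 2020. Infochain: A decentralized, trustless and transparent oracle on blockchain. *IJCAI*. arXiv:1908.10258.
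- Jurca, R., and Faltings, B. 2006. Minimum payments that reward honest reputation feedback. *EC*.
- Kadane, J. B., and Winkler, R. L. 1988. Separating probability elicitation from utilities. *Journal of the American Statistical Association* 83.
- Liu, J.; Yang, S.; Zhao, X.; Nayak, K.; and Zhang, F. 2026. The oracle is not enough: Secure settlement for prediction markets. arXiv:2611.31866.
- Madow, W. G. 1949. On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20.
- Miller, N.; Resnick, P.; and Zeckhauser, R. 2005. Eliciting informative feedback: The peer-prediction method. *Management Science* 51(9):1359–1373.
- Schoenebeck, G., and Yu, F.-Y. 2020. Two strongly truthful mechanisms for three heterogeneous agents answering one question. *WINE*.
- Zhang, Y.; Xu, S.; Pennock, D.; and Schoenebeck, G. 2025. Stochastically dominant peer prediction. arXiv:2506.02259.
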